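# Stability of Box-Constrained Matrix Factorization in Polynomial Time: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

### Abstract

The global optimum of box-constrained matrix factorization has error proportional to the noise, up to a sampling term, even when the noise is adversarial. We determine how much of this stability survives when a bounded rank-$r$ solution must be found in polynomial time. Let $n$ be the larger dimension, $k$ the bound on the entries, $\eta$ the root mean square noise and $\sigma$ the normalized $r$th singular value of the ground truth. Put $\psi=\eta\sqrt{k/(\eta+\sigma)}$.

(I) From at least $6n\log n$ uniformly sampled entries, and without incoherence, an efficient algorithm finds a feasible point with error $O(\psi\log^{1/4}n)$ plus the sampling term of Wang & Xu (2012).

(II) Unless NP = RP, error $c\psi/\log^{1/4}n$ is unattainable at rank $O(\log n)$, even if every entry is observed and the box is almost doubled. This holds for $\eta,\sigma\le ck/\sqrt{\log n}$ and $\psi^2\ge k^2n^{-1+\gamma}$, with any fixed $\gamma>0$.

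(III) For fully observed square matrices and each fixed $r\ge64$, the best approximation ratio for the objective is $n^{1-o(1)}$ unless P = NP. Under the randomized exponential time hypothesis, error $O(\eta)+\epsilon k$ takes time $2^{(1/\epsilon)^{\Theta(r)}}\mathrm{poly}(n)$.

The lower bounds concern outputs that are both bounded and of low rank. Either requirement alone is easy.

## 1. Introduction

A factorization model for collaborative filtering describes the rating matrix by two properties: its rank is small, and its entries lie on the rating scale. Least squares over such matrices is a natural estimator. Wang & Xu (2012) proved that its global optimum is stable under adversarial noise, with no assumption on incoherence or conditioning. The same feasible set is used in bounded recommender models (Kannan et al., 2014) and in one-bit matrix completion (Bhaskar & Javanmard, 2015).

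The guarantee presupposes that the optimum can be found. Wang and Xu identified this as their main open theoretical question: when can one get close to it? They also argued that imposing the box does no harm. We answer the question for their program, with nearly matching upper and lower bounds. An efficient algorithm must lose the square root of the condition number $k/\sigma$, until its error saturates at the square root of the noise. The cause is the box, since the loss persists when no entry is missing.

In Section 3 we give an algorithm that attains this square-root law. In Section 4 we show that improving on it is NP-hard. In Section 5 we find the approximability of the objective and the running time needed for linear stability. In Section 6 we show that a constant-factor increase of the rank does not restore linear stability.

We briefly review related work. Low-rank approximation with missing data is hard for a worst-case observation pattern (Gillis & Glineur, 2011). Hardt et al. (2014) and Chawin & Haviv (2025) proved hardness results of this kind for bounded entries and relaxed rank, and we borrow the passage from bounded low-rank matrices to graph colorings from that line of work. Those reductions encode the instance in the observation pattern, so they do not apply to uniform sampling or full observation. Gillis & Shitov (2019) proved NP-hardness of low-rank approximation in the entrywise maximum norm, a different objective. Closest in spirit is the result of Zhang et al. (2014) for sparse regression: efficient estimators with sparse output must pay for a restricted eigenvalue, while the exhaustive estimator need not. To our knowledge, no such separation was known for the present problem.

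## 2. Formulation

### 2.1. Factorization with a Box Constraint

Let $1\le r\le m\le n$ and $n\ge3$. Write $\|X\|_\infty=\max_{i,j}|X_{ij}|$ and
$$S_r=\{X\in\mathbb R^{m\times n}:\ \operatorname{rank}X\le r,\ \|X\|_\infty\le k\}.$$
The ground truth is $Y\in S_r$. We observe $\widehat Y=Y+E$ on a uniformly random set $\Omega$ of given size. The noise $E$ is arbitrary and may depend on $\Omega$. With $P_\Omega$ setting the entries outside $\Omega$ to zero, the factorization program is
$$\min_{X\in S_r}\ \|P_\Omega(X-\widehat Y)\|_F^2. \tag{1}$$

We use the normalized norms $\|X\|=\|X\|_F/\sqrt{mn}$ and $\|X\|_\Omega=\|P_\Omega X\|_F/\sqrt{|\Omega|}$. The RMSE of $X$ is $\|X-Y\|$. We write $\sigma_a(X)$ for the singular values of $X/\sqrt{mn}$ and $\|X\|_*$ for their sum. The symbol $\|\cdot\|_2$ denotes the ordinary Euclidean or spectral norm.

Theorem 1 of Wang & Xu (2012) says that, with high probability, an optimum $Y^*$ of (1) satisfies
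$$\|Y^*-Y\|\le\|E\|_\Omega+\|E\|+Ck\Big(\frac{nr\log n}{|\Omega|}\Big)^{1/4}. \tag{2}$$
Under full observation, the triangle inequality gives $\|Y^*-Y\|\le2\|E\|$.

Our bounds use the function
$$\psi(\eta,\sigma)=\eta\sqrt{\frac{k}{\eta+\sigma}},\qquad \psi(0,\sigma)=0.$$
It is within a factor $\sqrt2$ of $\min\{\sqrt{k\eta},\ \eta\sqrt{k/\sigma}\}$. It increases with $\eta$, and $\psi(a\eta,\sigma)\le a\psi(\eta,\sigma)$ for $a\ge1$.

### 2.2. Algorithms

In the upper bounds we count singular value decompositions, Gaussian sampling and convex programs as polynomial-time primitives. The lower bounds are in the Turing model, with rational input and output. The letters $c,C$ denote positive constants. In all proofs we rescale so that $k=1$.

## 3. Stability in Polynomial Time

Put $\ell=\min\{r,\log n\}$.

**Theorem 1.** *There is an algorithm that, given the observations, $r$ and $k$, returns some $X\in S_r$ in expected polynomial time and has the following property. Let $|\Omega|\ge6n\log n$. With probability at least $1-2e^{-n}$ over $\Omega$, simultaneously for all $Y\in S_r$ and all $E$,*
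$$\mathrm{RMSE}\le C\ell^{1/4}\,\psi\Big(\eta+k\sqrt{\tfrac{nr}{|\Omega|}},\ \sigma\Big)\le C\ell^{1/4}\psi(\eta,\sigma)+Ck\Big(\frac{nr\log n}{|\Omega|}\Big)^{1/4}.$$
*Here $\eta=\|E\|_\Omega$, $\sigma=\sigma_r(Y)$, and $C$ is an absolute constant.*

#### Comparison with related work

Nuclear norm estimators with a box constraint (Negahban & Wainwright, 2012; Klopp, 2014) do not guarantee rank $r$. OptSpace (Keshavan et al., 2010) returns rank $r$, but assumes incoherence and does not enforce the box. More recent algorithms with near-optimal sample size (Kelner et al., 2023; Cai et al., 2026; Yan et al., 2026) are not designed to return a point of $S_r$ either.

| | rank $\le r$ | box | needs incoherence | efficient |
|---|---|---|---|---|
| Optimum of (1) | yes | yes | no | no (Theorem 4) |
| Nuclear norm with box | no | yes | no | yes |
| OptSpace | yes | no | yes | yes |
| Theorem 1 | yes | yes | no | yes |

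*Table 1. Guarantees on the output, and what they require.*

#### Comparison with the global optimum

The sampling term in Theorem 1 is the one in (2). Hence (2) is attained efficiently, up to a constant, whenever $\eta\le k\sqrt{nr/|\Omega|}$. The same is true when $\sigma$ is a constant fraction of $k$. In general the noise is amplified by $\sqrt{k/(\eta+\sigma)}$, and Section 4 shows that this is necessary.

### 3.1. Proof of the Stability Theorem

We first estimate $Y$ with the rank constraint dropped, and then round the estimate into $S_r$. The first step is the square-root nuclear norm estimator (Klopp, 2014), with a penalty suited to adversarial noise. Its analysis is standard and is given in Appendix A.

**Lemma 1.** *Let $Z$ minimize $\|Z-\widehat Y\|_\Omega+\|Z\|_*/(10\sqrt r)$ subject to $\|Z\|_\infty\le k$. If $|\Omega|\ge6n\log n$, then with probability at least $1-2e^{-n}$, for all $Y\in S_r$ and all $E$,*
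$$\|Z-Y\|\le10\|E\|_\Omega+Ck\sqrt{nr/|\Omega|}.$$

The second step is the new one.

**Theorem 2.** *There is an expected polynomial-time algorithm that, given any matrix $Z$ and $0<\nu\le k$, returns some $X\in S_r$. Every $Y\in S_r$ with $\|Z-Y\|\le\nu$ satisfies*
$$\|X-Y\|\le C\ell^{1/4}\psi(\nu,\sigma_r(Y)).$$

*Proof of Theorem 1.* Let $\nu_0$ be the bound in Lemma 1, with $C\ge1$, so that $\nu_0\ge n^{-1/2}$. Apply Theorem 2 to $Z$ with $\nu=2^{-i}$ for $0\le i\le\lceil\log_2n\rceil$, and return the candidate closest to $Z$.

If $\nu_0>1$, then $\psi(\nu_0,\sigma)\ge1/\sqrt2$, and every feasible point satisfies the claim. Otherwise some trial has $\nu_0\le\nu\le2\nu_0$. The RMSE of the returned matrix exceeds that of this trial by at most $2\nu_0\le2\sqrt2\,\psi(\nu_0,\sigma)$. This proves the first inequality. The second follows from $\psi(\eta+a,\sigma)\le\psi(\eta,\sigma)+\sqrt a$. $\square$

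### 3.2. Proof of the Rounding Theorem

The idea is to give up the singular directions that are too weak to be told from noise. The freed dimensions then hold a random sketch of the correction that keeps the entries in the box. We use the linearized truncated nuclear norm of Hu et al. (2013), and random projection as it is used for approximate rank (see Alon et al., 2013).

*Proof of Theorem 2.* Replace $Z$ by its best rank-$r$ approximation and $\nu$ by $2\nu$. Then $\operatorname{rank}Z\le r$ and $\|Z-Y\|\le\nu\le2$. Write $\sigma=\sigma_r(Y)$, $\psi=\psi(\nu,\sigma)$, and take a singular value decomposition
$$Z=\sqrt{mn}\sum_{a\le r}z_au_av_a^T,\qquad z_1\ge\dots\ge z_r\ge0.$$

*Part 1: A bounded matrix with a small tail.* Put $z_0=\infty$. Let $q$ be the least integer in $\{0,\dots,r\}$ with $z_{r-q}\ge\nu/\sqrt{q+1}$, and let $s=r-q$. With $\langle H,B\rangle=\operatorname{tr}(H^TB)/\sqrt{mn}$, define
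$$H=\sum_{a\le s}u_av_a^T,\qquad \Phi(B)=\|B\|_*-\langle H,B\rangle.$$
The function $\Phi$ is convex. By von Neumann's trace inequality, $\Phi(B)\ge\sum_{a>s}\sigma_a(B)$. We claim that
$$\Phi(Y)\le8\psi^2\sqrt{q+1}. \tag{3}$$

Obtain $F$ from $Y$ by replacing each nonzero ordinary singular value by one. Then $\|F\|_2\le1$, $\|F\|_F^2\le r$ and $\langle F,Y\rangle=\|Y\|_*$. Put $x=\sum_{a\le s}(1-u_a^TFv_a)$, a sum of nonnegative terms. We have
$$\|F-H\|_F^2\le r+s-2(s-x)=q+2x.$$
Therefore
$$\Phi(Y)=\langle F-H,Y-Z\rangle+\langle F-H,Z\rangle\le\nu\sqrt q+\big(\nu\sqrt{2x}-z_sx\big)+\sum_{a>s}z_a.$$
The bracket is zero if $s=0$, and is at most $\nu^2/(2z_s)$ otherwise. If $q\ge1$, minimality of $q$ gives $z_{s+1}<\nu/\sqrt q$, so the last sum is at most $\nu\sqrt q$. Thus
$$\Phi(Y)\le2\nu\sqrt q+\frac{\nu^2}{2z_s}\le\tfrac52\nu\sqrt{q+1}.$$
If $\sigma<2\nu$, then $\nu\le3\psi^2$, and (3) follows. If $\sigma\ge2\nu$, Weyl's inequality gives $z_r\ge\sigma/2\ge\nu$. Then $q=0$ and $\Phi(Y)\le\nu^2/\sigma\le\frac32\psi^2$. This proves (3).

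Let $B$ minimize $\Phi$ subject to $\|B\|_\infty\le1$ and $\|B-Z\|\le\nu$. If this program is infeasible, return $0$. Since $Y$ is feasible, $\|B-Y\|\le2\nu$ and $\Phi(B)\le\Phi(Y)$.

Let $B_s$ be the best rank-$s$ approximation of $B$. Splitting the singular values of $B-B_s$ between two factors gives vectors $a_i,b_j$ with
$$(B-B_s)_{ij}=a_i^Tb_j,\qquad \frac1m\sum_i\|a_i\|_2^2=\frac1n\sum_j\|b_j\|_2^2=\|B-B_s\|_*\le8\psi^2\sqrt{q+1}.$$

*Part 2: Reducing the rank.* We construct $W$ of rank at most $r$, and numbers $\alpha_i,\beta_j\ge0$, such that
$$|W_{ij}-B_{ij}|\le\alpha_i\beta_j,\qquad \frac1m\sum_i\alpha_i^2=\frac1n\sum_j\beta_j^2=:\tau\le C\psi^2\sqrt\ell. \tag{4}$$
If $q\le\log n$, take $W=B_s$, $\alpha_i=\|a_i\|_2$ and $\beta_j=\|b_j\|_2$. Then (4) holds because $q+1\le2\ell$.

If $q>\log n$, then $\ell=\log n$. Let $\Gamma$ have $q$ rows and independent $N(0,1/q)$ entries. Put $\vartheta=C_0\sqrt{(\log n)/q}$ for a large absolute constant $C_0$. By Bernstein's inequality and a union bound, with probability at least $1/2$,
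$$|(\Gamma a_i)^T\Gamma b_j-a_i^Tb_j|\le\vartheta\|a_i\|_2\|b_j\|_2\quad\text{for all }i,j.$$
Resample until this holds, and set $W_{ij}=(B_s)_{ij}+(\Gamma a_i)^T\Gamma b_j$. The rank is at most $s+q=r$. Now (4) holds with $\alpha_i=\sqrt\vartheta\|a_i\|_2$ and $\beta_j=\sqrt\vartheta\|b_j\|_2$.

*Part 3: Returning to the box.* Put $f_i=(1+\alpha_i^2)^{-1/2}$, $g_j=(1+\beta_j^2)^{-1/2}$ and $X_{ij}=f_ig_jW_{ij}$. This preserves the rank. By Cauchy–Schwarz, $|W_{ij}|\le1+\alpha_i\beta_j\le1/(f_ig_j)$, so $X\in S_r$.

We have $f_i\alpha_i\le1$, $1-f_i\le\alpha_i$ and $1-g_j\le\beta_j$. Hence
$$|X_{ij}-B_{ij}|\le f_ig_j\alpha_i\beta_j+(1-f_ig_j)\le\alpha_i+2\beta_j.$$
It follows that $\|X-Y\|\le3\sqrt\tau+2\nu$. Since $\nu\le\sqrt3\,\psi$, the theorem follows from (4). $\square$

## 4. Optimality of the Square-Root Law

### 4.1. Hardness Theorem

Let $\eta=\eta(n)>0$ and $\sigma=\sigma(n)\ge0$ be rational and computable in time $\mathrm{poly}(n)$. An *$(\eta,\sigma)$-instance* is a fully observed $n\times n$ matrix $\widehat Y$ with $\|\widehat Y\|_\infty\le k$, whose ground truth $Y\in S_r$ satisfies $\|\widehat Y-Y\|\le\eta$ and $\sigma_r(Y)\ge\sigma$. The algorithm is told $r,k,\eta,\sigma$.

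**Theorem 3.** *Fix $\gamma\in(0,1)$, and suppose $\psi=\psi(\eta,\sigma)$ satisfies $\psi^2\ge k^2n^{-1+\gamma}$ for all large $n$. Unless NP = RP, no randomized polynomial-time algorithm performs either task below with probability $1/2$ on every $(\eta,\sigma)$-instance.*

*(a) For $r\le C\log n$ and $\eta,\sigma\le ck/\sqrt{\log n}$, return $X$ with*
$$\operatorname{rank}X\le r+b,\qquad \|X\|_\infty\le(2-\gamma)k,\qquad \mathrm{RMSE}\le\frac{c\,\psi}{\log^{1/4}n}.$$
*Here $b\ge0$ is any fixed integer, and $c,C$ depend only on $\gamma$ and $b$.*

*(b) For a fixed $r\ge64$ and $\eta,\sigma\le c_rk$, return $X\in S_r$ with $\mathrm{RMSE}\le n^{-\gamma}\psi$.*

On the same instances the global optimum has RMSE at most $2\eta$, and Theorem 2 gives $C\psi\log^{1/4}n$. So part (a) determines the best efficient error within a factor $O(\sqrt{\log n})$. Observing fewer entries cannot help, because a reduction can discard entries itself.

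### 4.2. Proof of the Hardness Theorem

We build a low-rank matrix that leaves the box at selected positions of a small block. Repairing it by altering whole rows or columns is expensive. Repairing it inside the block is cheap, but must be done with a few spare dimensions. Deciding whether that is possible is NP-hard.

*Part 1: Sign patterns.* A *pattern* is a matrix $\pi\in\{0,\pm1\}^{M\times N}$, with rows indexed by $e$ and columns by $x$. For $\mu,g,\beta\in(0,1]$, we call it:

- *$\Lambda$-layered* if it comes with a partition of its rows into $\Lambda$ classes, such that two rows in one class are equal or have disjoint supports;
- *$(\rho,\mu)$-solvable* if there are $a_e,b_x\in[-1,1]^\rho$ with $|a_e^Tb_x|\le1$ for all $e,x$, and $\pi_{ex}a_e^Tb_x\ge\mu$ whenever $\pi_{ex}\ne0$;
- *$(u,g,\beta)$-obstructed* if, after deleting any $\le\beta M$ rows and $\le\beta N$ columns, no matrix $S$ on the remaining positions has rank at most $u$, $\|S\|_\infty\le5$, and $\pi_{ex}S_{ex}\ge g$ whenever $\pi_{ex}\ne0$.

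**Lemma 2.** *The following are NP-hard.*

*(a) Distinguishing $(\rho,1)$-solvable from $(K\rho,g,\beta)$-obstructed $\Lambda$-layered patterns. Here $g$ and the integer $K\ge1$ are arbitrary constants. The constants $\rho,\beta,\Lambda$ depend on them, and $\Lambda$ is a power of two.*

*(b) Distinguishing $(2,\mu)$-solvable $31$-layered patterns from those that are $(2,g,\beta)$-obstructed for every $g$. Here $\mu,\beta$ are absolute constants.*

The proof is in Appendix B.

*Part 2: The skeleton.* Let $\pi$ be $\Lambda$-layered. We need $M$ rational codewords in $[-1,1]^d$ with a common Euclidean length $\omega$, and with pairwise inner products at most $\lambda\omega^2$ in absolute value. We also need an $r_1\times r_1$ matrix $A$, with $r_1\ge\Lambda d$, and a number $h$. We use two choices.

- **Binary.** Here $\lambda\in(0,1)$ is constant, and $\Lambda$ and $d=O(\lambda^{-2}\log M)$ are powers of two. Choose codewords greedily from $\{\pm1\}^d$. By Hoeffding's inequality each excludes at most a fraction $2e^{-\lambda^2d/2}$ of the cube, so this succeeds in polynomial time. Put $r_1=\Lambda d$ and $h=\sqrt{r_1}$, and let $2A$ be a Sylvester–Hadamard matrix.

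- **Spherical.** Here $d\ge2$ and $r_1\ge\Lambda d$ are constant. Put $J=\lceil M^{1/(d-1)}\rceil$. The codewords are the unit vectors $\theta(z)=(2z,\,1-\|z\|_2^2)/(1+\|z\|_2^2)$ for $z\in\frac1{dJ}\{0,\dots,J-1\}^{d-1}$. They are nonnegative and satisfy $1-\theta(z)^T\theta(z')\ge\|z-z'\|_2^2/2$. So we take $\lambda=1-1/(2d^2J^2)$. Put $h=1$ and $2A=I$.

In both cases $A^TA=(h/2)^2I$ and $1\le h^2\le r_1$.

Give each row $e$ a codeword $\theta_e$, with two rows sharing a codeword exactly when they are equal. Reserve a block of $d$ coordinates of $\mathbb R^{r_1}$ for each class. Let $w_e$ equal $\theta_e/\omega^2$ on the block of the class of $e$, and zero elsewhere. Let $v_x$ equal $\pi_{ex}\theta_e$ on the block of each row $e$ with $\pi_{ex}\ne0$, and zero elsewhere. Layering makes $v_x$ well defined.

Let $W$ have rows $w_e^T$ and let $V$ have columns $v_x$. Then
$$(WV)_{ex}=\pi_{ex}\ \text{ if }\pi_{ex}\ne0,\qquad |(WV)_{ex}|\le\lambda\ \text{ otherwise}.$$
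Define
$$t=\frac{1+\mu}{1+\lambda\mu}\in(1,2],\qquad P=tWA,\qquad Y_0=\begin{pmatrix}A&V\\P&tWV\end{pmatrix}.$$
The matrix $Y_0$ has rank $r_1$. We call its first $r_1$ rows and columns *anchors*, and the others *pattern* rows and columns. The entries of $A,V,P$ lie in $[-1,1]$. The rows $p_e$ of $P$ satisfy $\|p_e\|_2\le\sqrt\Lambda$, and $\|v_x\|_2\le h\sqrt\Lambda$.

If $\pi$ is $(\rho,\mu)$-solvable, the lower right block can be repaired:
$$\Big|t(WV)_{ex}-\frac{t-1}{\mu}\,a_e^Tb_x\Big|\le1\quad\text{for all }e,x. \tag{5}$$
Indeed, $t\lambda+(t-1)/\mu=1$, which covers the positions with $\pi_{ex}=0$. At the other positions, the expression multiplied by $\pi_{ex}$ lies in $[t-1,1]$.

The next lemma gives the converse direction.

**Lemma 3.** *Let $\xi\le1/4$, and let $X'=\begin{pmatrix}A'&V'\\P'&B'\end{pmatrix}$ satisfy $\|A'-A\|_2\le\xi h$. Then $S=P'A'^{-1}V'-B'$ has rank $\operatorname{rank}X'-r_1$. If $\|p'_e-p_e\|_2\le\xi$ and $\|v'_x-v_x\|_2\le\xi h$, then*
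$$|S_{ex}+B'_{ex}-t(WV)_{ex}|\le26\Lambda\xi.$$

*Proof.* We have $\|hA^{-1}\|_2=2$, $\|hA'^{-1}\|_2\le4$ and $\|hA'^{-1}-hA^{-1}\|_2\le8\xi$. The rank formula is the Schur complement identity. Also $PA^{-1}V=tWV$. Replacing the three factors one at a time changes the $(e,x)$ entry by at most $8\sqrt\Lambda\,\xi+16\Lambda\xi+2\sqrt\Lambda\,\xi$. $\square$

In particular, if $26\Lambda\xi\le g$ and $\|B'\|_\infty\le t-2g$, then such a pair $e,x$ satisfies
$$|S_{ex}|\le4,\qquad\text{and}\qquad \pi_{ex}S_{ex}\ge g\ \text{ if }\pi_{ex}\ne0. \tag{6}$$

*Part 3: The instance.*

**Proposition 1.** *Put $r=r_1+\rho$ and $\delta=\eta^2/(\eta+4\rho\sigma)$. Suppose*
$$\delta\le\frac h{2r_1},\qquad \sigma\le\frac{h}{16\rho r_1},\qquad \delta n\ge h(M+N),\qquad n\ge4r. \tag{7}$$
*One can construct in polynomial time an $n\times n$ matrix $\widehat Y$ with $\|\widehat Y\|_\infty\le1$, and a set $T$ of positions, with the following properties.*

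*(i) If $\pi$ is $(\rho,\mu)$-solvable, then $\widehat Y$ is an $(\eta,\sigma)$-instance whose ground truth equals $\widehat Y$ on $T$.*

*(ii) If $\pi$ is $(u,g,\beta)$-obstructed, then every $X$ with $\operatorname{rank}X\le r_1+u$ and $\|X\|_\infty\le t-2g$ satisfies*
$$\|P_T(X-\widehat Y)\|>\epsilon_0:=\frac{g}{416\Lambda}\sqrt{\frac{\beta\delta h}{r_1}}.$$

*Proof.* Append to $Y_0$ another $\rho$ zero rows and $\rho$ zero columns, called *weak*. Then repeat

- each anchor row and column $\lfloor n/(4r_1)\rfloor$ times,
- each weak row and column $\lfloor n/(4\rho)\rfloor$ times,
- each pattern row $\lfloor\delta hn/M\rfloor$ times, and each pattern column $\lfloor\delta n/(hN)\rfloor$ times.

By (7), every floor is at least half its argument, and there are at most $n$ rows and $n$ columns. Pad with zeros to get an $n\times n$ matrix $Y_1$ of rank $r_1$.

Put $\zeta=8\rho\sigma$, so that $\zeta h\le1$. Obtain $\widehat Y$ from $Y_1$ by setting the pattern–pattern block to zero and the weak–weak block to the repeated copy of $\zeta I$. Let $T$ consist of the positions in an anchor row or an anchor column.

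(i) Let $\mathbf e_1,\dots,\mathbf e_\rho$ be the standard basis. Assign the vector $-\frac{t-1}\mu a_e$ to each copy of pattern row $e$, and $\sqrt{\zeta h}\,\mathbf e_i$ to each copy of weak row $i$. Assign $b_x$ to each copy of pattern column $x$, and $\sqrt{\zeta/h}\,\mathbf e_i$ to each copy of weak column $i$. All other rows and columns get zero. Let $Y$ be $Y_1$ plus the matrix of inner products of these vectors.

Then $\operatorname{rank}Y\le r$ and $Y=\widehat Y$ on $T$. By (5), $\|Y\|_\infty\le1$. The matrices $Y$ and $\widehat Y$ differ only on the pattern–pattern, pattern–weak and weak–pattern blocks, so
$$\|Y-\widehat Y\|^2\le\delta^2+\frac{\delta h}4\cdot\frac\zeta h+\frac\delta{4h}\cdot\zeta h=\delta(\delta+4\rho\sigma)\le\eta^2.$$
The anchor and weak rows and columns of $Y$ form a repeated copy of $\mathrm{diag}(A,\zeta I)$. Hence $\sigma_r(Y)\ge\min\{h/(16r_1),\ \zeta/(8\rho)\}=\sigma$.

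(ii) Suppose $\|P_T(X-\widehat Y)\|\le\epsilon_0$. Independently pick a uniformly random copy of each row and each column of $Y_0$. Let $X'$ be the corresponding submatrix of $X$, partitioned as in Lemma 3. The multiplicities give
$$\mathbb E\|A'-A\|_F^2\le64\epsilon_0^2r_1^2,\qquad \mathbb E\|P'-P\|_F^2\le\frac{16\epsilon_0^2r_1M}{\delta h},\qquad \mathbb E\|V'-V\|_F^2\le\frac{16\epsilon_0^2r_1hN}{\delta}.$$
By Markov's inequality, some choice satisfies all three bounds multiplied by four. With $\xi=g/(26\Lambda)$, the definition of $\epsilon_0$ and (7) then give
$$\|A'-A\|_F\le\xi h,\qquad \|P'-P\|_F^2\le\beta M\xi^2,\qquad \|V'-V\|_F^2\le\beta N\xi^2h^2.$$
So at most $\beta M$ rows and $\beta N$ columns violate the hypotheses of Lemma 3. Delete them. What remains of $S$ has rank at most $u$ and satisfies (6). This contradicts the obstruction. $\square$

*Proof of Theorem 3.* Given a pattern from Lemma 2, run the algorithm on $\widehat Y$. Accept if its output meets the rank and entry bounds and $\|P_T(X-\widehat Y)\|\le\epsilon_0$. By Proposition 1, an obstructed pattern is never accepted. A solvable pattern is accepted with probability at least $1/2$, provided the promised RMSE is at most $\epsilon_0$. This gives NP = RP.

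It remains to choose the parameters. We may assume that the pattern is large. Note that $\psi^2/(4\rho)\le\delta\le\eta$.

(a) Use Lemma 2(a) with $K=b+1$ and $g=\gamma/4$, and the binary code with $\lambda=\gamma/4$. Then $\mu=1$, $t-2g\ge2-\gamma$ and $r+b\le r_1+K\rho$. Take $n=(M+N)^{\lceil2/\gamma\rceil}$. Then $r\le C\log n$, and (7) holds if $c$ is small enough. Since $h/r_1=r_1^{-1/2}$, we get $\epsilon_0\ge c\psi/\log^{1/4}n$.

(b) Use Lemma 2(b) and the spherical code, with $r_1=r-2$ and $d=\lfloor r_1/31\rfloor\ge2$. Take $g=(t-1)/2$. Then $t-2g=1$ and $g\ge\mu(1-\lambda)/4$, so
$$\epsilon_0\ge c_rM^{-2/(d-1)}\psi. \tag{8}$$
For $n=(M+N)^{\lceil3/\gamma\rceil}$, condition (7) holds and $\epsilon_0\ge n^{-\gamma}\psi$. $\square$

## 5. Approaching the Global Optimum

### 5.1. Approximation of the Objective

Without the box, the fully observed program is solved by one singular value decomposition. With the box, rescaling the columns of that solution is essentially the best possible approximation.

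**Theorem 4.** *Under full observation, (1) can be approximated within a factor $25m$ in polynomial time. For every fixed $r\ge64$ and $\gamma>0$, approximating it within $n^{1-\gamma}$ on fully observed $n\times n$ matrices is NP-hard.*

*Proof.* Let $F^2$ be the optimal value, and let $W$ be the best rank-$r$ approximation of $\widehat Y$. Then $\|W-Y^*\|_F\le2F$. Form $X$ by multiplying each column $w_j$ of $W$ by $s_j=1/\max\{1,\|w_j\|_\infty\}$. With $d_j=\|w_j-y_j^*\|_2$ we have $1-s_j\le d_j$, and hence $\|s_jw_j-y_j^*\|_2\le(1+\sqrt m)d_j$. So $X\in S_r$ and $\|X-\widehat Y\|_F\le(3+2\sqrt m)F\le5\sqrt m\,F$.

For hardness, use the reduction of Theorem 3(b) with a small rational $\gamma'$, with $\sigma=0$ and $\eta=\lceil n^{\gamma'}\rceil/n$. The optimal value is at most $n^2\eta^2$ for a solvable pattern. It exceeds $n^{2-2\gamma'}\eta$ for an obstructed one. The ratio is at least $n^{1-3\gamma'}/2$. $\square$

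### 5.2. Time Needed for Linear Stability

The randomized exponential time hypothesis (cf. Impagliazzo & Paturi, 2001) excludes randomized $2^{o(v)}$-time algorithms for 3SAT on $v$ variables.

**Theorem 5.** *(a) Let $0<\epsilon\le1/2$ and $|\Omega|\ge6n\log n$. There is an algorithm with running time $2^{(r/\epsilon)^{O(r)}}\mathrm{poly}(n)$ that returns $X\in S_r$. On the event of Lemma 1, with probability at least $1/2$,*
$$\mathrm{RMSE}\le20\|E\|_\Omega+Ck\sqrt{nr/|\Omega|}+\epsilon k.$$

*(b) Assume the randomized exponential time hypothesis. There is an absolute $c>0$ such that the following holds for every fixed $r\ge64$ and every constant $C$. No algorithm with running time $2^{(1/\epsilon)^{cr}}\mathrm{poly}(n)$ returns, with probability $1/2$ for every $\epsilon$ and every fully observed instance, some $X\in S_r$ with $\mathrm{RMSE}\le C\|E\|+\epsilon k$.*

For $\epsilon\le1/r$, the two bounds differ only in the constant in the top exponent. The cost of linear stability is therefore doubly exponential in the rank. The proof is in Appendix C.

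## 6. Robustness against Over-Parameterization

Factorization models are often fitted with more factors than the true rank. A constant-factor increase does not remove the obstacle.

**Theorem 6.** *Fix an integer $K\ge1$ and $\gamma\in(0,1)$. There is $c>0$ such that, unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm returns, with probability $1/2$ for every $r$ and every fully observed $n\times n$ instance, a matrix $X$ with*
$$\operatorname{rank}X\le Kr,\qquad \|X\|_\infty\le(2-\gamma)k,\qquad \mathrm{RMSE}\le2^{c\sqrt{\log n}}\,\|E\|.$$

The proof, in Appendix D, uses many hard blocks of very different shapes. Sharing spare dimensions between two blocks would cause a large error on one of the rectangles between them. Each block therefore needs its own.

## 7. Concluding discussions

The global optimum of (1) is linearly stable regardless of conditioning. For feasible points computed in polynomial time, the right error is $\eta\sqrt{k/(\eta+\sigma)}$, up to a factor $O(\sqrt{\log n})$ in the range of Theorem 3(a).

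The lower bounds apply when the output must itself be bounded and of low rank. The estimate in Lemma 1 is bounded and linearly stable. Its best rank-$r$ approximation has at most twice the error, and clipping that approximation does not increase the error. A system that needs only predictions should therefore clip after fitting, rather than constrain the fit.

Three questions remain open: closing the logarithmic gap, in particular for noise above $k/\sqrt{\log n}$; hardness at ranks below 64; and the exact exponent of $\eta$ when the rank may grow by a constant factor.

# Appendices

## A. Proof of Lemma 1: The convex estimate

We follow the restricted strong convexity argument of Negahban & Wainwright (2012) and Klopp (2014). Two published results are used.

- (Seginer, 2000.) For a matrix with i.i.d. centered entries, the expected spectral norm is at most $C$ times the sum of the expected largest row norm and the expected largest column norm.
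- (Talagrand's inequality; Klein & Rio, 2005.) Let $G$ be a supremum of sums of independent centered terms. Suppose each term is bounded by $b$ and each sum has variance at most $v$. Then $G\le2\mathbb EG+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

*Step 1.* We show that, with probability at least $1-2e^{-n}$, every $D$ with
$$\|D\|_\infty\le2,\qquad \|D\|_*\le5\sqrt r\,\|D\|,\qquad \|D\|\ge C\sqrt{nr/|\Omega|} \tag{A.1}$$
satisfies $\|D\|_\Omega\ge\|D\|/2$.

Let $\chi_{ij}$ be independent Bernoulli variables with mean $p=|\Omega|/(2mn)$. By Chernoff's bound, we can couple them with $\Omega$ so that their support lies in $\Omega$, except with probability $e^{-|\Omega|/6}\le e^{-n}$.

Define $R$ by $pR^2=C_1nr$. Let $G$ be the supremum of $\sum(p-\chi_{ij})D_{ij}^2$ over those $D$ with $\|D\|_F=R$ that meet the first two conditions of (A.1). With independent random signs $\varepsilon_{ij}$, symmetrization and contraction give
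$$\mathbb EG\le40\sqrt r\,R\ \mathbb E\|(\varepsilon_{ij}\chi_{ij})\|_2\le CR\sqrt{pnr}.$$
The last step uses Seginer's theorem and $pn\ge(\log n)/2$.

Apply Talagrand's inequality with $b=4$, $v=4pR^2$ and $x=n$. For large $C_1$ it gives $G\le pR^2/2$ with probability at least $1-e^{-n}$. Then $\|P_\Omega D\|_F^2\ge p\|D\|_F^2/2$, which is the claim when $\|D\|_F=R$. Any larger $D$ can be scaled down to this case.

*Step 2.* Let $D=Z-Y$. Let $D_\perp$ be $D$ projected off both the column space and the row space of $Y$. Then $D-D_\perp$ has rank at most $2r$ and norm at most $\|D\|$. Also $\|Y+D_\perp\|_*=\|Y\|_*+\|D_\perp\|_*$. Hence
$$\|Z\|_*\ge\|Y\|_*+\|D\|_*-2\sqrt{2r}\,\|D\|.$$
Comparing the objective at $Z$ and at $Y$ gives
$$\|D\|_\Omega+\frac{\|D\|_*}{10\sqrt r}\le2\|E\|_\Omega+\frac{\sqrt2}5\|D\|.$$
If $\|D\|>10\|E\|_\Omega$, the right side is less than $\|D\|/2$. Then the first two conditions of (A.1) hold, while $\|D\|_\Omega<\|D\|/2$. By Step 1 the third condition fails, which proves the lemma. $\square$

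## B. Proof of Lemma 2: Hard sign patterns

We use two hardness theorems.

- (Khot, 2001, in the form stated by Mastrolilli & Svensson, 2011.) There is $c_0>0$ such that for every large $\rho$ there is $\Delta$ with the following property. It is NP-hard to tell whether an $N$-vertex graph of maximum degree at most $\Delta$ is $2^\rho$-colorable, or has no independent set of size $2^{-c_0\rho^2}N$.
- (Feige, 1998.) Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\beta_0\in(0,1)$, it is NP-hard to tell whether such a formula is satisfiable, or at most a fraction $1-\beta_0$ of its clauses can be satisfied.

*Proof of (a).* The columns are the vertices of the graph. Each edge gives a row, with $+1$ at one endpoint and $-1$ at the other. A greedy edge coloring gives at most $2\Delta$ classes, and we add empty classes to reach a power of two.

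Suppose the graph is $2^\rho$-colorable. Encode the color of $x$ as $b_x\in\{\pm1\}^\rho$. For an edge $e$, choose a coordinate where its endpoints differ, and let $a_e$ be that basis vector with the appropriate sign. This shows that the pattern is $(\rho,1)$-solvable.

Now put $\beta=1/(2+2\Delta)$. Suppose the pattern is not $(K\rho,g,\beta)$-obstructed, and let $S$ witness this. Remove the deleted vertices, and one endpoint of each deleted edge. At least $N/2$ vertices remain.

Their columns in $S$ lie in an $\ell_\infty$ ball of radius $5$, inside a subspace of dimension at most $K\rho$. Columns of adjacent vertices are at distance at least $2g$. By the volume bound, this ball is covered by $(1+20/g)^{K\rho}$ balls of radius $g/2$. The vertices within any one ball are independent. So there is an independent set of size at least $\frac N2(1+20/g)^{-K\rho}$. For large $\rho$ this exceeds $2^{-c_0\rho^2}N$. $\square$

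*Proof of (b).* The gadget is a variant of the betweenness constraint (Opatrny, 1979). A *gate* with input columns $x,y$ and output column $z$ consists of three rows. Their signs on $(x,z,y)$ are
$$(+,+,+),\qquad(+,+,-),\qquad(+,-,-),$$
and they are zero elsewhere. An input may be a negated column, in which case its signs are flipped.

Suppose a matrix of rank at most two has these strict signs. Then column $z$ is a positive combination of the two signed inputs. To see this, take a nontrivial linear relation among the three columns. Its coefficient vector cannot agree weakly with a listed sign vector or its negative, since that row would then give a nonzero sum. Only $\pm(+,-,+)$ remain. A zero coefficient would give weak agreement with two sign vectors differing in one place, so none occurs.

Take a formula with $J$ clauses, and create one column per variable. For each clause with literals $l_1,l_2,l_3$, add two columns $z,z'$, a gate from $(l_1,l_2)$ to $z$, and a gate from $(z,l_3)$ to $z'$. Finally add $J$ copies of a *reading row*, which is $+1$ on all the columns $z'$ and zero elsewhere. Thus $M=7J$ and $N=13J/5$.

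A gate row shares a column with at most $2+12+12+3=29$ other gate rows. So 30 classes suffice for the gate rows, and the reading rows form the 31st.

*Satisfiable case.* Color the variables by $c(x)\in\{1,\dots,11\}$ so that variables in a common clause get different colors. Put $b_x=(c(x),1)$ if $x$ is true, and $b_x=-(c(x),1)$ if it is false. The reading row evaluates the second coordinate. The three literal vectors of a clause are pairwise linearly independent, and at least one has positive second coordinate.

Choose $b_z$ in the open cone of the first two literal vectors and not parallel to the third. If either of the first two has positive second coordinate, choose $b_z$ with positive second coordinate too. Then choose $b_{z'}$ in the open cone of $b_z$ and the third literal vector, with positive second coordinate.

If the output of a gate is $\alpha$ times its first input plus $\alpha'$ times its second, use the functionals with values $(1,1)$, $(2\alpha',-\alpha)$ and $(\alpha',-2\alpha)$ on the inputs. These realize its three rows.

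Make all these choices once for each of the finitely many possible triples of literal vectors. Then all vectors come from a fixed finite set. After scaling, the pattern is $(2,\mu)$-solvable for an absolute $\mu>0$.

*Converse.* Put $\beta=\beta_0/21$, and suppose $S$ witnesses that the pattern is not $(2,g,\beta)$-obstructed. Some reading row survives the deletion. Declare a variable true if its entry in that row is positive.

At most $\beta M+5\beta N=20\beta J$ clauses lose a gate row or a column. In every other clause, column $z'$ is a positive combination of the three literal columns and is positive in the reading row. So some literal is true. More than a fraction $1-\beta_0$ of the clauses is therefore satisfied. $\square$

## C. Proof of Theorem 5: Time versus accuracy

*Proof of (a).* We guess the sets of factor vectors in use, and then apply the sampling method for dense constraint problems (Arora et al., 1999; Aaronson et al., 2014). Let $Z$ be the estimate of Lemma 1.

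Choose a basis of maximal volume among the columns of $Y$. By Cramer's rule, $Y_{ij}=u_i^Tv_j$ with $u_i,v_j\in[-1,1]^r$. Round each coordinate, with error at most $\epsilon/(2r)$, to a grid $\mathcal G\subset[-1,1]^r$ of at most $(3r/\epsilon)^r$ points. The resulting matrix $\widetilde Y$ satisfies $\|\widetilde Y-Y\|_\infty\le\epsilon$.

The algorithm samples $w=O(\epsilon^{-4}\log|\mathcal G|)$ columns independently and uniformly. It enumerates all nonempty $\mathcal A,\mathcal B\subset\mathcal G$ with $|a^Tb|\le1+\epsilon$ on $\mathcal A\times\mathcal B$, and all labelings of the sampled columns by $\mathcal B$. For each choice:

1. Every row takes the label in $\mathcal A$ with least squared error against $Z$ on the sampled columns.
2. Every column then takes the label in $\mathcal B$ with least squared error on all rows.

The candidate closest to $Z$ is divided by $1+\epsilon$ and returned. It lies in $S_r$. There are at most $4^{|\mathcal G|}|\mathcal G|^w$ candidates, which gives the running time.

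Consider the sets and column labels of $\widetilde Y$. Each squared error lies in $[0,9]$. For a fixed row, Hoeffding's maximal inequality bounds by $\epsilon^2$ the expected largest gap, over $\mathcal A$, between the sampled and the true mean squared error. So the chosen label is worse than the best label by at most $2\epsilon^2$ in expectation.

By Markov's inequality, the average excess over the rows is at most $4\epsilon^2$ with probability at least $1/2$. Relabeling the columns only lowers the error. This candidate is therefore within $\|Y-Z\|+3\epsilon$ of $Z$. The final division moves each entry by at most $\epsilon$, so
$$\|X-Y\|\le2\|Z-Y\|+4\epsilon.$$
Apply Lemma 1 and replace $\epsilon$ by $\epsilon/4$. $\square$

*Proof of (b).* Lemma 2(b) maps a 3SAT instance on $v$ variables to a pattern with $M+N\le v^{C_0}$, where $C_0$ is absolute. Use the construction of Theorem 3(b) with $\sigma=0$. By (8), $\epsilon_0\ge a\sqrt\eta$ for a rational $a$ of order $M^{-2/(d-1)}$.

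Take $\eta=(a/(2C))^2$, $\epsilon=C\eta$ and $n=\lceil(M+N)/\eta\rceil$. For large $M$, condition (7) holds, and $C\eta+\epsilon=a\sqrt\eta\le\epsilon_0$. So the algorithm decides the instance.

Here $n=\mathrm{poly}(v)$, $1/\epsilon=O(M^{4/(d-1)})$ and $r/(d-1)\le94$. The running time is thus $2^{O(v^{376C_0c})}\mathrm{poly}(v)$. This is $2^{o(v)}$ if $c<1/(376C_0)$. $\square$

## D. Proof of Theorem 6: Relaxed rank

Put $g=\lambda=\gamma/4$. By Lemma 2(a), it is NP-hard to distinguish $(\rho,1)$-solvable patterns from $(u,g/2,\beta)$-obstructed ones, where $u=2K\rho$.

*Construction.* Take a binary code with $M^2$ words, and put $L=r_1=O(\log M)$. For large $M$ we have $L\le M$, so the code suffices to build the skeleton $Y_0$ of the block diagonal pattern with $L$ copies of $\pi$. Put $r=r_1+L\rho$, so that $Kr\le uL$.

Let $R$ be a large constant power of $M+N$. Repeat each anchor row and column $R^{L+1}$ times. For $1\le i\le L$, repeat each row of copy $i$ exactly $R^{L-i}$ times and each column of copy $i$ exactly $R^i$ times. Pad with zeros to order $n=(r_1+L(M+N))R^{L+1}$. Setting the $L$ diagonal pattern blocks to zero gives $\widehat Y$.

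Let $T$ consist of the positions in an anchor row, in an anchor column, or in a pattern block $(i,j)$ with $i<j$. Each such entry of $Y_0$ is repeated at least $R^{L+1}$ times. Each entry of a diagonal block is repeated $R^L$ times.

*Solvable case.* Apply the repair (5) to each diagonal block, using separate dimensions. This gives $Y\in S_r$, equal to $\widehat Y$ on $T$, with $\|E\|_F^2\le LMNR^L$. Since $\log n=O(\log^2(M+N))$, we have $2^{c\sqrt{\log n}}\le R^{1/4}$ for small $c$. A successful output therefore satisfies
$$\operatorname{rank}X\le uL,\qquad \|X\|_\infty\le t-2g,\qquad \|P_T(X-\widehat Y)\|_F^2\le LMNR^{L+1/2}. \tag{D.1}$$

*Obstructed case.* Suppose $X$ satisfies (D.1). Picking random copies as in Proposition 1, we find a submatrix $X'$ whose total squared error on the positions from $T$ is at most $\xi^2:=LMN/\sqrt R$. For large $R$, Lemma 3 applies to every row and column, and $26\Lambda\xi\le g$. It gives a matrix $S$ of rank less than $uL$ that satisfies (6). On the blocks $(i,j)$ with $i<j$, the entries of $S$ are at most $27\Lambda\xi$ in absolute value.

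Run Gaussian elimination with complete pivoting on a diagonal block of $S$. Suppose that after fewer than $u$ steps all entries of the residual are at most $g/2$ in absolute value. Then the block minus the residual has rank below $u$, entries bounded by $5$, and margin $g/2$ on the pattern. This contradicts the obstruction. So the first $u$ pivots exceed $g/2$ in absolute value, and the block has a $u\times u$ submatrix with determinant at least $(g/2)^u$ in absolute value.

By Cramer's rule, the inverse of this submatrix is bounded in terms of $u$ and $g$. Choose one such submatrix in each diagonal block. Their rows and columns form a $uL\times uL$ submatrix $S_0+S_1$ of $S$, where $S_0$ is block lower triangular and $S_1$ consists of the blocks above the diagonal.

In forward substitution for $S_0$, each of the $L$ steps multiplies the running bound on the solution by at most a constant. So $\|S_0^{-1}\|_2\le C_1^L=\mathrm{poly}(M)$, where $C_1$ depends only on $u$ and $g$. On the other hand, $\|S_1\|_2\le27\Lambda\xi uL$, which is less than $C_1^{-L}$ if the power defining $R$ is large enough. Hence $S_0+S_1$ is invertible, contradicting $\operatorname{rank}S<uL$.

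Testing (D.1) thus decides the instance in randomized time $\mathrm{poly}(n)=2^{O(\log^2(M+N))}$. $\square$
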